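\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,cite}

\def\GF{\mathsf{GF}}
\def\prob{\mathsf{Prob}}
\def\R{\mathbf{R}}
\def\X{\mathbf{X}}
\def\D{\mathcal{D}}
\def\Srx{S_{\mathrm{rx}}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Feedback Capacity of 1-to-$K$ Broadcast Channels with Independent Packet Erasures: The Entire Weakest-First Face}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the 1-to-$K$ broadcast packet erasure channel (PEC) with channel output feedback over a sufficiently large finite field. When the erasures are spatially independent with success probabilities $0<p_1\le\cdots\le p_K$, Wang showed that a one-sidedly fair rate vector lies in the capacity region exactly when $\sum_k R_k/(1-\prod_{l\le k}(1-p_l))\le1$. We find the exact range of validity of this formula.

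Our results are: (i) For every $K$ and every such channel, the whole face of the permutation outer bound on which the above sum equals one is achievable. The formula therefore gives the capacity on a cone described by $\binom K2$ explicit inequalities, and in no direction outside that cone. (ii) For spatially independent PECs with $0<p_1\le p_2=\cdots=p_K$, the permutation bound is the entire capacity region, with no fairness constraint. Both results rest on (iii) an inner bound of cut-set form, which also holds for spatially dependent PECs.
\end{abstract}

\section{Introduction}

In a wireless downlink, a packet that misses its destination is often overheard by other receivers. With feedback, the source can later mix such packets so that one transmission serves several sessions. The basic model for this gain is the 1-to-$K$ broadcast packet erasure channel (PEC) with channel output feedback (COF).

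Georgiadis and Tassiulas \cite{GT09} found its capacity region for $K=2$. Wang \cite{Wang10,Wang12} and, independently, Gatzianas, Georgiadis, and Tassiulas \cite{GGT13} derived an outer bound with one inequality for each ordering of the receivers. They proved it tight for $K=3$, for symmetric channels, and for spatially independent channels at \emph{one-sidedly fair} rates. In the last case the binding inequality is the one that lists the receivers from the weakest to the strongest. We call the corresponding face of the outer bound the \emph{weakest-first face}.

One-sided fairness limits how much faster a strong receiver may be served than a weak one, and in general it covers only part of this face. An ordering condition in \cite{GGT13} covers more, but still not all of it. Later work has treated XOR-only policies \cite{AGGT12}, receiver caches \cite{GKY16}, and general channels with delayed state information \cite{HYP17}. To our knowledge, it has not enlarged the set of rates on which the capacity of the present model is proved for general $K$.

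This paper makes three contributions. (i) For every spatially independent PEC and every $K$, we achieve the entire weakest-first face. This replaces one-sided fairness by a condition that is necessary and sufficient. (ii) We obtain the full capacity region of spatially independent PECs with one weak receiver and any number of equally strong ones. (iii) We give an inner bound for general PECs whose only variables are the fractions of time spent on each set of mixed sessions.

The converse is the known one. The coding operation is the code alignment of \cite{Wang10,GGT13}. The new ingredients are the division of time, which we obtain by M\"obius inversion of the outer bound itself, and the proof that $\binom K2$ inequalities on the rates imply all of the cut conditions that this division must meet.

Section~\ref{sec:setting} gives the model and the earlier results, and Section~\ref{sec:main} states ours. Section~\ref{sec:scheme} describes the coding scheme. Section~\ref{sec:proofs} proves the capacity results. A numerical example and concluding remarks follow in Sections~\ref{sec:num} and~\ref{sec:concl}.

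\section{Problem Setting \& Existing Results}\label{sec:setting}

\subsection{The Memoryless 1-to-$K$ Broadcast PEC}

We write $[K]=\{1,\ldots,K\}$, $(l,j]=\{l+1,\ldots,j\}$, $B+k=B\cup\{k\}$, and $B\backslash k=B\setminus\{k\}$. In each slot the source sends a packet $Y\in\GF(q)$. The receivers $d_k$ with $k$ in a random set $\Srx\subseteq[K]$ get $Y$, and the others see an erasure. The sets $\Srx$ are i.i.d.\ over time and independent of the messages. Let
\[
p_{\cup B}=\prob(\Srx\cap B\ne\emptyset),\qquad p_k=p_{\cup\{k\}}.
\]
We assume $p_k>0$ for all $k$. The PEC is \emph{spatially independent} if the events $\{k\in\Srx\}$ are independent. In that case we put $\eps_k=1-p_k$ and $\eps_B=\prod_{k\in B}\eps_k$, so that $p_{\cup B}=1-\eps_B$.

\subsection{Capacity with Channel Output Feedback}

We use the model of \cite{Wang10}. Over $n$ slots, $d_k$ is to recover a vector $\X_k$ of $nR_k$ symbols. All information symbols are independent and uniform in $\GF(q)$. Each transmitted packet may depend on the messages and on all earlier channel outputs. Each receiver decodes from its own outputs alone.

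\begin{definition}
A vector $\R=(R_1,\ldots,R_K)\ge0$ is \emph{achievable} if all $K$ error probabilities can be made arbitrarily small by taking $n$ and $q$ large. The \emph{capacity region} $\mathcal C$ is the closure of the set of achievable vectors.
\end{definition}

\subsection{Existing Results}

For a permutation $\pi$ of $[K]$, define
\[
\Phi_\pi(\R)=\sum_{j=1}^K\frac{R_{\pi(j)}}{p_{\cup\{\pi(1),\ldots,\pi(j)\}}},\qquad \Phi(\R)=\max_\pi\Phi_\pi(\R).
\]
The following \emph{permutation bound} comes from the degraded-channel argument of \cite{OL84}.

\begin{theorem}[\cite{Wang10,GGT13}]\label{thm:outer}
Every $\R\in\mathcal C$ satisfies $\Phi(\R)\le1$.
\end{theorem}

A vector $\R$ is \emph{one-sidedly fair} if $R_i(1-p_i)\ge R_j(1-p_j)$ whenever $p_i\le p_j$.

\begin{theorem}[Proposition 5 of \cite{Wang10}; also \cite{GGT13}]\label{thm:osf}
For a spatially independent PEC with $0<p_1\le\cdots\le p_K$, a one-sidedly fair $\R$ belongs to $\mathcal C$ if and only if
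\begin{equation}\label{eq:formula}
\Phi_{\mathrm{id}}(\R)=\sum_{k=1}^K\frac{R_k}{1-\prod_{l=1}^k(1-p_l)}\le1.
\end{equation}
\end{theorem}

Reference \cite{Wang10} also gives a linear-programming inner bound for all rates. It met the outer bound in numerical experiments with $K\le6$, but its tightness for general $K$ is proved there only in the symmetric and one-sidedly fair cases.

\subsection{The Limits of a Consistent Ordering}\label{subsec:limits}

The algorithm CODE1 of \cite{GGT13} has one phase for each set $T$ of mixed sessions. Session $k\in T$ occupies that phase for a time
\[
y_{k,T}=R_k\sum_{C\subseteq T\backslash k}\frac{(-1)^{|C|}}{p_{\cup(([K]\setminus T)\cup C\cup\{k\})}},
\]
and the total time is $\sum_T\max_{k\in T}y_{k,T}$. This meets the outer bound when a single ordering of the receivers selects the maximizer in every $T$ \cite{GGT13}. Since $\sum_Ty_{\min T,T}=\Phi_{\mathrm{id}}(\R)$, CODE1 reaches a point of the weakest-first face only if the weakest member of every phase is also its busiest.

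That can fail. Take independent erasures with $(p_1,\ldots,p_4)=(0.2,0.4,0.6,0.8)$, and $\R=r\cdot(1,4,11,32)$. Section~\ref{sec:num} shows that this ray meets the weakest-first face. Yet $y_{1,\{1,2\}}\approx0.028r$, while $y_{2,\{1,2\}}\approx0.042r$. Session 1 would thus be idle during part of phase $\{1,2\}$. To avoid the loss, it has to fill these slots with packets that more receivers have overheard, giving up some of their coding opportunities. For general $K$, such trades have to be coordinated over all sessions and all $2^K-1$ phases.

\section{The Main Results}\label{sec:main}

\subsection{An Inner Bound for General 1-to-$K$ Broadcast PECs}

A family $\D$ of sets is a \emph{down-set} if it contains all subsets of each of its members.

\begin{proposition}\label{prop:cut}
For any PEC with COF and all $p_k>0$, a vector $\R\ge0$ belongs to $\mathcal C$ if there are numbers $x_T\ge0$, indexed by the non-empty $T\subseteq[K]$, such that $\sum_Tx_T\le1$ and
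\begin{equation}\label{eq:cut}
\sum_{A\in\D}x_{A+k}\,\prob(A\cup\Srx\notin\D)\ \ge\ R_k
\end{equation}
for every $k\in[K]$ and every non-empty down-set $\D\subseteq2^{[K]\backslash k}$.
\end{proposition}

\subsection{Capacity Results for Spatially Independent PECs}

\begin{definition}
Suppose $0<p_1\le\cdots\le p_K$. The \emph{weakest-first cone} $\Lambda_{\mathrm{wf}}$ consists of all $\R\ge0$ such that, for $1\le i<j\le K$,
\begin{equation}\label{eq:cone}
R_i\left(\frac1{p_{\cup[i]}}-\frac1{p_{\cup[j]}}\right)\ \ge\ \sum_{l=i+1}^jR_l\left(\frac1{p_{\cup([l]\backslash i)}}-\frac1{p_{\cup[l]}}\right).
\end{equation}
\end{definition}

Inequality \eqref{eq:cone} says that, starting from the identity permutation, moving $i$ to the place just after $j$ does not increase $\Phi_\pi(\R)$. Our main result is the following.

\begin{proposition}\label{prop:face}
Consider a spatially independent 1-to-$K$ PEC with COF and $0<p_1\le\cdots\le p_K$. For $\R\ge0$ with $\Phi_{\mathrm{id}}(\R)=1$, the following are equivalent:
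\[
\text{(a) } \R\in\mathcal C;\qquad \text{(b) } \Phi(\R)\le1;\qquad \text{(c) } \R\in\Lambda_{\mathrm{wf}}.
\]
Consequently, a vector in $\Lambda_{\mathrm{wf}}$ belongs to $\mathcal C$ if and only if it satisfies \eqref{eq:formula}. On every non-negative ray outside $\Lambda_{\mathrm{wf}}$, \eqref{eq:formula} strictly overestimates the capacity.
\end{proposition}

\emph{Remark:} Suppose that $i$ immediately precedes $l$ in $\pi$. Let $B$ be the set of receivers before them, and let $z=\eps_B$. Exchanging $i$ and $l$ increases $\Phi_\pi(\R)$ by
\begin{equation}\label{eq:swap}
\frac{z}{1-z\eps_i\eps_l}\left(\frac{R_l\eps_lp_i}{1-z\eps_l}-\frac{R_i\eps_ip_l}{1-z\eps_i}\right).
\end{equation}
If $R_k\eps_k/p_k$ is non-increasing in $k$, then \eqref{eq:swap} is at most zero for all $i<l$, so $\R\in\Lambda_{\mathrm{wf}}$. This holds for all one-sidedly fair vectors. Hence Proposition~\ref{prop:face} contains Theorem~\ref{thm:osf}.

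For one family of asymmetric channels, the weakest-first faces of the channel and of its sub-channels generate the whole region.

\begin{proposition}\label{prop:oneweak}
For every $K$ and every spatially independent 1-to-$K$ PEC with COF and $0<p_1\le p_2=\cdots=p_K$, we have $\mathcal C=\{\R\ge0:\Phi(\R)\le1\}$.
\end{proposition}

\section{A Periodic Packet Evolution Scheme}\label{sec:scheme}

This section proves Proposition~\ref{prop:cut}. The mixing and updating steps follow the packet evolution scheme of \cite{Wang10}, including its option of using a packet with only part of its overhearing set. Related token bookkeeping appears in \cite{GGT13,AGGT12}. We repeat one fixed frame many times and fill it by bipartite matching. As a result, no constraints on the order of the phases are needed.

\subsection{Description of the Scheme}

Fix integers $N$ and $F$, and a number $\eta>0$ smaller than every positive $R_k$. Let $m_k=\lfloor N(R_k-\eta)\rfloor$ if $R_k>0$, and $m_k=0$ otherwise. A \emph{frame} has $\lceil Nx_T\rceil$ slots of \emph{type} $T$ for each $T$.

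Each information symbol of session $k$ is represented by a \emph{token}, which carries a value in $\GF(q)$ and a label $A\subseteq[K]\backslash k$. A fresh token has the symbol itself as its value and $\emptyset$ as its label. A token of session $k$ with label $A$ \emph{fits} a slot of type $T$ if $k\in T\subseteq A+k$. The source performs the following steps in each of $F$ frames.

\begin{enumerate}
\item For each $k$, add $m_k$ fresh tokens to those that survived the previous frame. By a fixed rule depending only on the feedback, assign all these tokens to distinct slots that they fit. Abort if this is impossible. Tokens of different sessions may share a slot.
\item In slot $t$, of type $T_t$, send $Y(t)=\sum_kc_{t,k}v_k$. The sum is over the sessions that have a token in the slot, and $v_k$ is that token's value. The coefficients $c_{t,k}\in\GF(q)$ are fixed in advance.
\item Update each token in the slot. If it belongs to a session $k\in\Srx(t)$, retire it. Otherwise set its value to $Y(t)$ and its label to $(T_t\backslash k)\cup\Srx(t)$.
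\end{enumerate}

At most $K(N+2^K)$ tokens survive the last frame. The source then uses $\lceil2K(N+2^K)/\min_kp_k\rceil$ clean-up slots. In each, it takes one surviving token, say of session $k$, and applies Steps 2 and 3 with type $\{k\}$. Finally, it encodes all the reception sets seen so far in one packet and sends that packet $N$ times. This is possible once $q\ge2^{Kn}$, where $n$ is the total number of slots.

\subsection{Decodability}

\begin{lemma}\label{lem:decode}
For all sufficiently large $q$ there are coefficients $c_{t,k}$ with the following property. Whenever the scheme does not abort, all tokens retire, and $d_k$ gets the final packet, $d_k$ can recover $\X_k$.
\end{lemma}

\begin{IEEEproof}
Fix such a sequence of reception sets. It determines the whole schedule, and $d_k$ learns it from the final packet. Treat the $c_{t,j}$ as indeterminates. For every slot $t$ with $k\in T_t$, we define inductively a linear form $\ell_t(\X_k)$ such that $Y(t)-\ell_t(\X_k)$ is a known combination of packets received by $d_k$.

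Consider a summand $c_{t,j}v_j$ of $Y(t)$. If its token is fresh, then $T_t=\{j\}$, so $j=k$, and we keep $v_j$. Otherwise $v_j=Y(t')$ for some $t'<t$ with $T_t\subseteq T_{t'}\cup\Srx(t')$. If $k\in T_{t'}$, replace $v_j$ by $\ell_{t'}$. If not, then $d_k$ has received $Y(t')$, and we replace $v_j$ by zero. The resulting sum is $\ell_t$.

Receiver $d_k$ thus knows $\ell_t(\X_k)$ for each slot in which one of its tokens retires. This is a square linear system for $\X_k$. If $c_{t,k}=1$ and $c_{t,j}=0$ for all $t$ and all $j\ne k$, each of these forms is the original symbol of the retiring token. So the determinant is a non-zero polynomial over every field.

As is standard in algebraic network coding \cite{KM03}, multiply these determinants over all $k$ and all of the finitely many reception sequences in question. The degree of the product is bounded independently of $q$. For large $q$ it therefore has a non-zero value.
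\end{IEEEproof}

\subsection{Analysis of the Scheme}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:cut}]
We check Hall's condition \cite{Hall35} in Step 1 for a session $k$ with $R_k>0$. Take a non-empty set of its tokens, and let $\D$ be the down-set generated by their labels. The slots that fit at least one of these tokens are those of type $A+k$ with $A\in\D$. Let $n_\D$ be their number. By \eqref{eq:cut}, $n_\D\ge NR_k\ge m_k$, which settles the first frame.

For a later frame, look at the $n_\D$ slots of these types in the previous frame. Let $e_\D$ count those in which $A\cup\Srx\notin\D$. Since $\D$ is a down-set, every survivor with label in $\D$ comes from one of the other $n_\D-e_\D$ slots. Our set therefore has at most $m_k+n_\D-e_\D$ tokens, and Hall's condition holds if $e_\D\ge m_k$.

Now $e_\D$ is a sum of $O(N)$ independent indicators, with mean at least $NR_k$ by \eqref{eq:cut}. Chebyshev's inequality and a union bound over $k$, $\D$, and the $F$ frames show that the probability of aborting tends to zero as $N\to\infty$. With probability tending to one, the clean-up retires all tokens and every receiver gets the final packet. Lemma~\ref{lem:decode} then gives correct decoding.

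Session $k$ delivers $Fm_k$ symbols in at most $F(N+2^K)+cN$ slots, where $c$ does not depend on $F$ or $N$. Let $N\to\infty$, then $F\to\infty$, and then $\eta\to0$.
\end{IEEEproof}

\section{Proofs of the Capacity Results}\label{sec:proofs}

In Proposition~\ref{prop:face}, (a) implies (b) by Theorem~\ref{thm:outer}. Also (b) implies (c), since \eqref{eq:cone} compares $\Phi_{\mathrm{id}}$ with another $\Phi_\pi$. It remains to show that (c) implies (a).

Receivers with $p_k=1$ come last, and each contributes $R_k$ to $\Phi_{\mathrm{id}}$. They can be served by time sharing, and the remaining rates still satisfy \eqref{eq:cone}. So in Sections~\ref{subsec:alloc}--\ref{subsec:induct} we assume
\[
1>\eps_1\ge\cdots\ge\eps_K>0,\qquad \R\in\Lambda_{\mathrm{wf}},\qquad \Phi_{\mathrm{id}}(\R)=1.
\]
We write $E_l=\eps_{[l]}$, with $E_0=1$, and $h(z)=z/(1-z)$.

\subsection{The Time Allocation}\label{subsec:alloc}

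For a function $f$ on the subsets of a finite set $G$, define its \emph{coefficients} by
\[
[f]_G(A)=\sum_{C\subseteq A}(-1)^{|C|}f\big((G\setminus A)\cup C\big),\qquad A\subseteq G.
\]
By M\"obius inversion, they are the unique numbers with $f(B)=\sum_{A\subseteq G\setminus B}[f]_G(A)$ for all $B\subseteq G$. If $A\subseteq G$, $L\cap G=\emptyset$, and $l\notin G$, the definition gives
\begin{equation}\label{eq:rules}
[f]_{G\cup L}(A)=[f(\cdot\cup L)]_G(A),\qquad [f]_{G+l}(A+l)=[f(\cdot)-f(\cdot+l)]_G(A).
\end{equation}

\begin{lemma}\label{lem:taylor}
Let $\phi$ be a real rational function with no pole in the closed unit disc. If $\phi^{(n)}(\eps_G)\ge0$ for all $n\ge1$, then $B\mapsto\phi(\eps_B)$ has a non-negative coefficient at every non-empty $A\subseteq G$. Its coefficient at $\emptyset$ is $\phi(\eps_G)$.
\end{lemma}

\begin{IEEEproof}
The Taylor series at $\eps_G$ converges on $[\eps_G,1]$, so all derivatives of positive order are non-negative there. The same is then true of $t\mapsto\phi(\eps_G\exp t)$ on $[0,-\ln\eps_G]$. The coefficient at $A$ is an $|A|$-fold forward difference of this function, with steps $-\ln\eps_i$ for $i\in A$.
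\end{IEEEproof}

Let $V(B)$ be the weakest-first expression for the receivers in $B$ alone, and define the allocation by
\begin{equation}\label{eq:alloc}
V(B)=\sum_{l\in B}\frac{R_l}{1-\eps_{B\cap[l]}},\qquad x_T=-[V]_{[K]}(T)\quad(T\ne\emptyset).
\end{equation}
Since $V(\emptyset)=0$, inversion gives $\sum_{T:\,T\cap B\ne\emptyset}x_T=V(B)$. In particular, $\sum_Tx_T=V([K])=1$. We must prove that $x_T\ge0$ and that \eqref{eq:cut} holds.

For $k\notin B$ and $j\ge k$, put
\[
U_k(B)=V(B+k)-V(B),\qquad \tau_k(B)=(1-\eps_k\eps_B)U_k(B)-R_k,\qquad \nu^k_j=[\tau_k]_{[j]\backslash k}.
\]
Thus $U_k(B)$ is the sum of the $x_T$ with $k\in T$ and $T\cap B=\emptyset$. For a family $\D$, we write $\nu^k_j(\D)=\sum_{A\in\D}\nu^k_j(A)$.

\begin{lemma}\label{lem:flow}
Condition \eqref{eq:cut} is equivalent to $\nu^k_K(\D)\ge0$.
\end{lemma}

\begin{IEEEproof}
For $A\subseteq[K]\backslash k$, consider the net outflow
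\[
x_{A+k}-\sum_{A'\subseteq A}x_{A'+k}\,\prob(A'\cup\Srx=A)-R_k\mathbf 1\{A=\emptyset\}.
\]
Its sum over all $A$ disjoint from $B$ is $U_k(B)-\eps_k\eps_BU_k(B)-R_k=\tau_k(B)$. So it equals $\nu^k_K(A)$. Its sum over a non-empty down-set $\D$ is the left side of \eqref{eq:cut} minus $R_k$.
\end{IEEEproof}

For $k<j$ and $B\subseteq[j-1]\backslash k$, \eqref{eq:alloc} gives
\[
U_k(B+j)=U_k(B)-\frac{p_kR_j\,h(\eps_B\eps_j)}{1-\eps_k\eps_B\eps_j}.
\]
It follows that
\begin{equation}\label{eq:rec}
\tau_k(B+j)=\eps_j\tau_k(B)+p_j\xi_{k,j}(B),\quad\text{where}\quad \xi_{k,j}(B)=U_k(B)-R_k-\frac{p_kR_j}{p_j}h(\eps_B\eps_j).
\end{equation}

\subsection{Positivity of the Coefficients}

Fix $m\in[K]$. For $m\le j\le K$, put $c_j=p_mR_j/p_j$ and
\begin{align*}
M_j(z)&=\frac{R_m}{1-z\eps_m}-\sum_{l=m+1}^jR_l\left(\frac1{1-z\eps_{(m,l]}}-\frac1{1-z\eps_m\eps_{(m,l]}}\right),\\
u_j(z)&=(1-z\eps_m\eps_{(m,j]})M_j(z),\\
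\Xi_j(z)&=M_{j-1}(z)-R_m-c_j\,h(z\eps_{(m,j]})\qquad(j>m).
\end{align*}
These functions have no pole in the closed unit disc. For $B\subseteq[m-1]$,
\begin{equation}\label{eq:onevar}
U_m(B\cup(m,j])=M_j(\eps_B),\quad \tau_m(B\cup(m,j])=u_j(\eps_B)-R_m,\quad \xi_{m,j}(B\cup(m,j-1])=\Xi_j(\eps_B).
\end{equation}
We have $u_m=R_m$, and the computation behind \eqref{eq:rec} gives
\begin{equation}\label{eq:urec}
u_j-R_m=\eps_j(u_{j-1}-R_m)+p_j\Xi_j.
\end{equation}
The hypothesis \eqref{eq:cone} enters only through the next lemma.

\begin{lemma}\label{lem:key}
At $z=E_{m-1}$, we have $u_j\ge R_m$, and all derivatives of positive order of $u_j$ and $\Xi_j$ are non-negative.
\end{lemma}

\begin{IEEEproof}
Substitute $z=E_{m-1}(1+\sigma)$ and expand $u_j=a_j+b_j\sigma+\cdots$. For $l>m$, put
\[
E'_l=E_l/\eps_m,\qquad h_l=h(E_{l-1}),\qquad g_l=h(E'_l),\qquad \mu_l=\frac{p_mR_lE'_l}{(1-E'_l)(1-E_l)}=\frac{p_lc_lg_l}{1-E_l}.
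\]
Since $\eps_l\le\eps_m$, we have $E'_l\le E_{l-1}<1$ and $g_l\le h_l$. With $\bar M_l=M_l(E_{m-1})$,
\begin{equation}\label{eq:a}
a_l=(1-E_l)\bar M_l,\qquad \bar M_l=\bar M_{l-1}-\mu_l.
\end{equation}
Inequality \eqref{eq:cone} for the pair $(m,j)$ says exactly that $a_j\ge R_m$.

We prove by induction on $j>m$ that $\Xi_j$ and $u_j$ have non-negative coefficients of $\sigma^n$ for $n\ge1$, and that
\begin{equation}\label{eq:b}
b_j\ge\eps_jb_{j-1}+p_jc_jg_j(h_j-g_j).
\end{equation}

\emph{Step 1: It suffices to prove}
\begin{equation}\label{eq:star}
b_{j-1}+h_ja_{j-1}\ge c_jg_j.
\end{equation}
Indeed,
\[
\Xi_j=\frac{1+h_j}{1-h_j\sigma}\,u_{j-1}-c_j\frac{1+g_j}{1-g_j\sigma}+c_j-R_m.
\]
All Taylor coefficients of $u_{j-1}$ are non-negative, by induction or because $u_m=R_m$. Keep only the first two and apply \eqref{eq:star}. For $n\ge1$, the coefficient of $\sigma^n$ in $\Xi_j$ is then at least
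\[
c_jg_j\left[(1+h_j)h_j^{n-1}-(1+g_j)g_j^{n-1}\right]\ge0.
\]
By \eqref{eq:urec}, this proves the claim for $u_j$, and the case $n=1$ gives \eqref{eq:b}.

\emph{Step 2: A telescoping argument.} For $m\le y<j$, let
\[
\omega_y=\frac{a_j-a_y}{1-\eps_{(y,j]}}.
\]
Then $\omega_m\ge0$ and $b_m=0$. Setting $\sigma=0$ in \eqref{eq:urec} gives $\omega_{j-1}=h_ja_{j-1}-c_jg_j$. So \eqref{eq:star} reads $b_{j-1}+\omega_{j-1}\ge0$. Step 3 shows that
\begin{equation}\label{eq:omega}
\eps_y\omega_{y-1}-\omega_y\le p_yc_yg_y(h_y-g_y)\qquad(m<y<j).
\end{equation}
Together with \eqref{eq:b} for the index $y$, this gives $b_y+\omega_y\ge\eps_y(b_{y-1}+\omega_{y-1})$. Iterating from $b_m+\omega_m\ge0$ proves \eqref{eq:star}.

\emph{Step 3: Proof of \eqref{eq:omega}.} Write
\[
\alpha=\eps_y,\quad \gamma_l=\eps_{(y,l]},\quad \gamma=\gamma_j,\quad E=E_{y-1},\quad E'=E'_y,\quad \Sigma=\sum_{l=y+1}^j\mu_l.
\]
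Thus $E_j=E\alpha\gamma$. By \eqref{eq:a},
\[
\omega_y=E\alpha\bar M_y-\frac{(1-E_j)\Sigma}{1-\gamma},\qquad \omega_{y-1}=E(\bar M_y+\mu_y)-\frac{(1-E_j)(\mu_y+\Sigma)}{1-\alpha\gamma}.
\]
Eliminating $\bar M_y$, we get
\begin{equation}\label{eq:diff}
(1-\alpha\gamma)(\alpha\omega_{y-1}-\omega_y)=\frac{(1-\alpha)(1-E_j)}{1-\gamma}\,\Sigma-\alpha(1-E)\mu_y.
\end{equation}
Inequality \eqref{eq:cone} for the pair $(y,j)$ reads
\[
\sum_{l=y+1}^j\frac{R_l(1-\alpha)E\gamma_l}{(1-E\gamma_l)(1-E_l)}\le\frac{R_yE\alpha(1-\gamma)}{(1-E_y)(1-E_j)}.
\]
The ratio of $\mu_l$ to the $l$-th summand is
\[
\frac{p_mE'}{(1-\alpha)E}\cdot\frac{1-E\gamma_l}{1-E'\gamma_l}.
\]
Since $E'\le E$ and $\gamma_l\ge\gamma$, the last fraction is at most $\kappa=(1-E\gamma)/(1-E'\gamma)$. The first term on the right of \eqref{eq:diff} is therefore at most $\alpha\kappa(1-E')\mu_y$. Moreover,
\[
\kappa(1-E')-(1-E)=\frac{(E-E')(1-\gamma)}{1-E'\gamma}.
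\]
Hence
\[
\alpha\omega_{y-1}-\omega_y\le\frac{\alpha(1-\gamma)}{1-\alpha\gamma}\cdot\frac{(E-E')\mu_y}{1-E'\gamma}\le\frac{(E-E')\mu_y}{1-E'}=(1-E)\mu_y(h_y-g_y).
\]
Finally, $(1-E)\mu_y\le(1-E_y)\mu_y=p_yc_yg_y$, which gives \eqref{eq:omega}.
\end{IEEEproof}

\begin{lemma}\label{lem:pos}
The allocation \eqref{eq:alloc} has the following properties.
\begin{enumerate}
\item[(i)] $x_T\ge0$ for every non-empty $T$.
\item[(ii)] $\nu^m_j(A)\ge0$ for $m\le j$ and $A\subseteq[m-1]$.
\item[(iii)] $\nu^k_j(A)\ge\eps_{(l,j]}\,\nu^k_l(A)$ for $k\le l\le j$ and every \emph{non-empty} $A\subseteq[l]\backslash k$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) Let $m=\max T$. By \eqref{eq:rules} and \eqref{eq:onevar}, $x_T$ is the coefficient of $M_K(\eps_B)$ at $T\backslash m$, over $G=[m-1]$. By Lemma~\ref{lem:key}, $M_K=u_K/(1-z\eps_m\eps_{(m,K]})$ has only non-negative Taylor coefficients at $E_{m-1}$. Apply Lemma~\ref{lem:taylor}.

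(ii) In the same way, $\nu^m_j(A)$ is the coefficient of $u_j(\eps_B)-R_m$ at $A$. Apply Lemmas~\ref{lem:key} and~\ref{lem:taylor}.

(iii) By iteration, it is enough to treat $l=j-1$. Let $T=A+k$, so that $|T|\ge2$. By \eqref{eq:rules} and \eqref{eq:rec}, $\nu^k_j(A)-\eps_j\nu^k_{j-1}(A)$ equals $p_j$ times
\begin{equation}\label{eq:xi}
[\xi_{k,j}]_{[j-1]\backslash k}(T\backslash k)=-[V]_{[j-1]}(T)-\frac{R_j}{p_j}\sum_{n\ge1}\frac{p_k}{1-\eps_k^n}\;\eps_{[j]\setminus T}^n\prod_{i\in T}(1-\eps_i^n).
\end{equation}
Here we expanded $h(z)=\sum_{n\ge1}z^n$, and used that a constant has zero coefficient at a non-empty set.

For fixed $T$, the right side of \eqref{eq:xi} depends on $k\in T$ only through
\[
\frac{p_k}{1-\eps_k^n}=\frac1{1+\eps_k+\cdots+\eps_k^{n-1}},
\]
which is non-decreasing in $k$. So \eqref{eq:xi} is smallest for $k=m=\max T$. In that case it is the coefficient of $\Xi_j(\eps_B)$ at the non-empty set $T\backslash m\subseteq[m-1]$. This is non-negative by Lemmas~\ref{lem:key} and~\ref{lem:taylor}.
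\end{IEEEproof}

\subsection{Removing One Receiver}

The next lemma controls the flow of session $k$ through the flow of a later session $l$.

\begin{lemma}\label{lem:remove}
Let $k<l\le j$, and let $\theta=(1-\eps_{(l,j]})/(1-\eps_{(l-1,j]})\in[0,1]$. For every $A\subseteq[l-1]\backslash k$,
\[
\nu^k_j(A)+\nu^k_j(A+l)\ \ge\ \theta\,\nu^k_j(A)+(1-\theta)\,\nu^k_{l-1}(A).
\]
\end{lemma}

\begin{IEEEproof}
Let $G=[l-1]\backslash k$, $L=(l,j]$, $\eps=\eps_k$, $\alpha=\eps_l$, and $\gamma=\eps_L$. Note that $\alpha\le\eps$. By \eqref{eq:rules}, the left side minus the right side is $[f]_G(A)$, where
\[
f(B)=\tau_k(B\cup L)-\theta\,\tau_k((B+l)\cup L)-(1-\theta)\tau_k(B).
\]
Put
\[
v(z)=\sum_{i\in L}\frac{R_i}{1-z\eps_{(l,i]}},\qquad v^+(z)=\frac{R_l}{1-z\alpha}+v(z\alpha).
\]
For every $B\subseteq[l-1]$, we have $V(B\cup L)=V(B)+v(\eps_B)$ and $V((B+l)\cup L)=V(B)+v^+(\eps_B)$. Hence, for $B\subseteq G$ and $z=\eps_B$,
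\begin{align*}
\tau_k(B\cup L)-\tau_k(B)&=z\eps(1-\gamma)U_k(B)-(1-z\eps\gamma)\big(v(z)-v(z\eps)\big),\\
\tau_k((B+l)\cup L)-\tau_k(B)&=z\eps(1-\alpha\gamma)U_k(B)-(1-z\eps\alpha\gamma)\big(v^+(z)-v^+(z\eps)\big).
\end{align*}
The choice of $\theta$ cancels $U_k(B)$ and leaves $(1-\alpha\gamma)f(B)=Q(\eps_B)$, where
\begin{equation}\label{eq:Q}
Q(z)=(1-\gamma)(1-z\eps\alpha\gamma)\big(v^+(z)-v^+(z\eps)\big)-(1-\alpha\gamma)(1-z\eps\gamma)\big(v(z)-v(z\eps)\big).
\end{equation}

Define
\begin{align*}
\psi(z)&=(1-z\alpha\gamma)\big(v^+(z)-v(z)\big)-R_l,\qquad w(z)=(1-z)v(z),\\
W(z)&=(1-\alpha)w(z\eps)-(1-\eps)w(z\alpha)-(\eps-\alpha)w(z).
\end{align*}
We claim that
\begin{equation}\label{eq:identity}
Q(z)=(1-\eps\gamma)\big(\psi(z)-\psi(z\eps)\big)+\gamma(1-\eps)\psi(z\eps)+\gamma W(z).
\end{equation}
To check this, substitute the definition of $v^+$ into \eqref{eq:Q} and \eqref{eq:identity}. Both right sides become
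\[
(1-\gamma)(1-z\eps\alpha\gamma)\left[\frac{R_l}{1-z\alpha}+v(z\alpha)-v(z\eps\alpha)\right]-(1-\gamma)R_l-(1-\alpha\gamma)(1-z\eps\gamma)\big(v(z)-v(z\eps)\big).
\]
For \eqref{eq:identity}, the multipliers of $v(z\alpha)$, $v(z\eps)$, and $v(z)$ are simplified by, respectively,
\begin{align*}
(1-\eps\gamma)(1-z\alpha\gamma)-\gamma(1-\eps)(1-z\alpha)&=(1-\gamma)(1-z\eps\alpha\gamma),\\
(1-\gamma)(1-z\eps\alpha\gamma)+\gamma(1-\alpha)(1-z\eps)&=(1-\alpha\gamma)(1-z\eps\gamma),\\
(1-\eps\gamma)(1-z\alpha\gamma)+\gamma(\eps-\alpha)(1-z)&=(1-\alpha\gamma)(1-z\eps\gamma).
\end{align*}

Now $\psi(\eps_B)=\tau_l(B\cup L)$ for $B\subseteq[l-1]$. By \eqref{eq:rules}, the coefficient at $A$, over $G$, of $\psi(\eps_B)-\psi(\eps\eps_B)$ is $\nu^l_j(A+k)$. That of $\psi(\eps\eps_B)$ is $\nu^l_j(A)$. Both are non-negative by Lemma~\ref{lem:pos}(ii).

For the last term, expand $w(z)=w(0)-\sum_{n\ge1}w_nz^n$, where $w_n=\sum_{i\in L}R_i(1-\eps_{(l,i]})\eps_{(l,i]}^{n-1}\ge0$. Then
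\[
W(z)=\sum_{n\ge1}w_n\left[(1-\eps)\alpha^n+(\eps-\alpha)-(1-\alpha)\eps^n\right]z^n.
\]
Each bracket is non-negative, because $t\mapsto t^n$ is convex on $[0,1]$ and $\alpha\le\eps\le1$. By Lemma~\ref{lem:taylor}, $W(\eps_B)$ has non-negative coefficients. Thus $[f]_G(A)\ge0$.
\end{IEEEproof}

\subsection{Verification of All Cuts}\label{subsec:induct}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:face}]
Fix $k$ and write $\nu_j=\nu^k_j$. We prove by induction on $l=k,\ldots,K$ that
\begin{equation}\label{eq:ind}
\nu_j(\D)\ge0\quad\text{for all $j\ge l$ and all down-sets }\D\subseteq2^{[l]\backslash k}.
\end{equation}
For $l=k$ this follows from Lemma~\ref{lem:pos}(ii). For $l>k$, let
\[
\D_0=\{A\in\D:l\notin A\},\qquad \D_1=\{A\in\D_0:A+l\in\D\}.
\]
These are down-sets in $2^{[l-1]\backslash k}$, and $\D_1\subseteq\D_0$. If $\D_1$ is the empty family, then $\D=\D_0$ and the induction hypothesis applies.

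Otherwise $\emptyset\in\D_1$, so every member of $\D_0\setminus\D_1$ is non-empty. Let $\beta=\eps_{(l-1,j]}$. Applying Lemma~\ref{lem:remove} on $\D_1$, and then Lemma~\ref{lem:pos}(iii) on $\D_0\setminus\D_1$, we obtain
\begin{align*}
\nu_j(\D)&=\nu_j(\D_0\setminus\D_1)+\sum_{A\in\D_1}\big(\nu_j(A)+\nu_j(A+l)\big)\\
&\ge\theta\,\nu_j(\D_0)+(1-\theta)\big[\nu_j(\D_0\setminus\D_1)+\nu_{l-1}(\D_1)\big]\\
&\ge\theta\,\nu_j(\D_0)+(1-\theta)\big[\beta\,\nu_{l-1}(\D_0)+(1-\beta)\nu_{l-1}(\D_1)\big].
\end{align*}
All three terms are non-negative by the induction hypothesis. This proves \eqref{eq:ind}.

The case $l=j=K$ and Lemma~\ref{lem:flow} give every cut condition \eqref{eq:cut}. The $x_T$ sum to one and are non-negative by Lemma~\ref{lem:pos}(i). Hence $\R\in\mathcal C$ by Proposition~\ref{prop:cut}. The last two assertions of Proposition~\ref{prop:face} follow by scaling, since $\mathcal C$ is closed and is preserved when rates are lowered.
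\end{IEEEproof}

\subsection{Channels with One Weak Receiver}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:oneweak}]
Say that $\R$ is \emph{deliverable in time $t$} if $\R\in t\,\mathcal C$. By time sharing, a sum of two vectors is deliverable in the sum of their times. In view of Theorem~\ref{thm:outer}, we must deliver every $\R$ in time $\Phi(\R)$.

Let $\alpha=\eps_2=\cdots=\eps_K$. If $\alpha=0$, time sharing delivers $\R$ in time $\Phi_{\mathrm{id}}(\R)$. So assume $\alpha>0$, and relabel so that $R_2\ge\cdots\ge R_K$. Let $\Phi_i$ be the value of $\Phi_\pi$ for the order $(2,\ldots,i,1,i+1,\ldots,K)$, with $\Phi_1=\Phi_{\mathrm{id}}$. Once the position of receiver 1 is fixed, the weight of each position is fixed, and these weights are non-increasing. Therefore $\Phi=\max_i\Phi_i$. By \eqref{eq:swap}, $\Phi_j(\R)-\Phi_{j-1}(\R)$ has the sign of
\begin{equation}\label{eq:sign}
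R_j\,\alpha p_1\,\frac{1-\alpha^{j-2}\eps_1}{1-\alpha^{j-1}}-R_1\eps_1p_2.
\end{equation}
The fraction here is non-decreasing in $j$, because $\eps_1\ge\alpha$.

We use induction on an index $i$ with $\Phi_i(\R)=\Phi(\R)$. If $i=1$, then $\R\in\Lambda_{\mathrm{wf}}$ and Proposition~\ref{prop:face} applies.

For $i>1$, let $\mathbf e$ be the indicator vector of $\{2,\ldots,i\}$. Proposition~\ref{prop:face}, applied to these receivers alone, delivers $\mathbf e$ in time $t_i=\sum_{n=1}^{i-1}(1-\alpha^n)^{-1}$. With $R_{K+1}=0$, put
\[
\R(c)=\R-c\,\mathbf e,\qquad 0\le c\le c^*=R_i-R_{i+1}.
\]
The rates of receivers $2,\ldots,K$ stay ordered. For $j\ge i$ we have $\Phi_j(\R(c))=\Phi_j(\R)-ct_i$, so $\Phi_i$ remains the largest of $\Phi_i,\ldots,\Phi_K$.

At $c=c^*$, expression \eqref{eq:sign} is at most zero for $j=i$. If $i=K$, this holds because the $K$-th rate is now zero. If $i<K$, it holds because the $i$-th and $(i+1)$-th rates are now equal and \eqref{eq:sign} is at most zero for $j=i+1$. Thus $\Phi_{i-1}\ge\Phi_i$ at $\R(c^*)$.

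By continuity, there is a $c\in[0,c^*]$ with
\[
\max_{j<i}\Phi_j(\R(c))=\Phi_i(\R(c))=\Phi(\R(c))=\Phi(\R)-ct_i.
\]
The induction hypothesis delivers $\R(c)$ in this time. Delivering $c\,\mathbf e$ in time $ct_i$ completes the proof.
\end{IEEEproof}

\section{Numerical Evaluation}\label{sec:num}

We return to the example of Section~\ref{subsec:limits}, with $(p_1,\ldots,p_4)=(0.2,0.4,0.6,0.8)$ and $\R=r\cdot(1,4,11,32)$. The two sides of \eqref{eq:cone}, divided by $r$, are as follows.

\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$(i,j)$ & $(1,2)$ & $(1,3)$ & $(1,4)$ & $(2,3)$ & $(2,4)$ & $(3,4)$\\
\hline
left side & 3.077 & 3.762 & 3.960 & 2.742 & 3.533 & 2.175\\
right side & 2.308 & 3.168 & 3.503 & 2.563 & 3.473 & 2.120\\
\hline
\end{tabular}
\end{center}

So $\R\in\Lambda_{\mathrm{wf}}$, and $\Phi_{\mathrm{id}}(\R)\approx59.58r$. By Proposition~\ref{prop:face}, the largest sum rate in this direction is $48/59.58\approx0.806$. Time sharing gives $0.655$. By comparison, the largest sum rate of any one-sidedly fair vector in $\mathcal C$ is about $0.587$, attained when $R_k$ is proportional to $1/(1-p_k)$.

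The six inequalities in the table are strict, and so is the comparison in Section~\ref{subsec:limits}. Proposition~\ref{prop:face} thus covers an open set of four-receiver spatially independent channels and rate directions on which Theorem~\ref{thm:osf} does not apply and CODE1 is strictly suboptimal.

\section{Conclusion}\label{sec:concl}

For spatially independent 1-to-$K$ broadcast PECs with COF, we have shown that the entire weakest-first face of the permutation bound is achievable. The capacity formula known under one-sided fairness therefore holds exactly on the cone \eqref{eq:cone}. When $0<p_1\le p_2=\cdots=p_K$, this yields the full capacity region. The proof uses both spatial independence and the ordering of the $p_k$. It does not decide the other faces for arbitrary $p_1,\ldots,p_K$, or the capacity of general spatially dependent channels, although the inner bound of Proposition~\ref{prop:cut} applies to both.

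\end{document}
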